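# ON CONVEX COMBINATIONS OF POLYMATROID EXTREME POINTS

Claude

*Autonomous unpublished manuscript*

Let $y$ be an integer point of the base polytope of an integer-valued submodular function, and suppose that no defining inequality has slack at $y$ exceeding the positive integer $M$. We prove that $y$ is a convex combination of fewer than $6M$ extreme points, whatever the dimension; as many as $M+1$ may be needed. A combination of at most $3M\ln M+5M$ extreme points can be found in polynomial time.

## 1. Introduction

Let $E$ be a set of $n$ elements, and let $f$ be a function on its subsets that is *submodular*, meaning that $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$, and *normalized*, meaning that $f(\emptyset)=0$. Write $y(A)$ for $\sum(y_e: e\in A)$. The *base polytope* of $f$ is

$$B(f)=\{y\in\mathbf R^E:\ y(E)=f(E),\ y(A)\le f(A)\text{ for all }A\subseteq E\}.$$

When $f$ is also increasing, it is a *polymatroid function*, and $B(f)$ is a face of the polymatroid $P(f)=\{y\ge 0: y(A)\le f(A)\text{ for all }A\subseteq E\}$. The extreme points of these polytopes are produced by Edmonds' greedy algorithm [5]. One can therefore prove that a vector $y$ belongs to one of them by exhibiting a *representation* $y=\sum(\lambda_iv^i:i\in I)$ as a convex combination of extreme points. Such representations certify the minimum of a submodular function, and they are maintained by the combinatorial algorithms of [2], [4], [11] and [14].

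Cunningham [4] studied integer-valued functions whose values are bounded by a number $M$. His analysis uses $M$ to find a large augmentation, but the size of $I$ is controlled only by Carathéodory's bound $n+1$. He also observed that the optimal $y$ can be taken to be an integer vector, and raised the problem of computing a representation of it [4, Sections 4.2 and 4.3]. We ask whether, for such a vector, $I$ has to grow with $n$ at all.

The appropriate parameter is the *slack* of $y$, defined as $\max(f(A)-y(A):A\subseteq E)$. If an integer-valued function has its values in an interval of length $M$, then the integer vectors that certify its minimum have slack at most $M$. For an integer point $y$ of $B(f)$ with $f$ integer-valued, slack at most $M$ implies that each extreme point differs from $y$ in at most $2M$ components. (This sparsity is exploited in [3].) Sparsity alone does not answer the question. The vectors $\chi_1-\chi_2,\ \chi_2-\chi_3,\ \ldots,\ \chi_n-\chi_1$, where $\chi_e$ denotes a unit vector, have two nonzero components each, yet all $n$ of them are needed to represent the origin.

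We mention two other refinements of Carathéodory's theorem. Gijswijt and Regts [9] proved an integer version for polymatroids, in which the number of terms is still governed by the dimension. The approximate versions [1], [13] are independent of the dimension, but they allow an error $\varepsilon$ in an $\ell_p$ norm, $2\le p<\infty$, and the number of terms grows like $1/\varepsilon^2$. We know of no earlier bound for exact representations in terms of the slack alone.

In this paper we show that, for integer-valued $f$, an integer point of $B(f)$ with slack at most $M\ge1$ has a representation with fewer than $6M$ terms. If $t$ components of the point are fractional, fewer than $6M+t$ terms suffice. Both bounds are best possible up to a constant factor, and a linear bound also holds for integer points of $P(f)$. Consequently, the minimum of an integer-valued submodular function with values in an interval of length $M$ is certified by fewer than $6M$ runs of the greedy algorithm.

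The proof, given in Section 3, uses a fixed point theorem and does not yield an efficient algorithm. In Section 4 we use a different method to obtain, for integer points, a polynomial-time algorithm that loses a factor of order $\log M$.

## 2. Preliminaries

We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$. The support of a vector $u$ is denoted by $\operatorname{supp}u$, and the sum of its positive components by $u^+(E)$. The *greedy vector* of a linear order on $E$ has components $v_e=f(A+e)-f(A)$, where $A$ is the set of predecessors of $e$. The following results are due to Edmonds [5]; see also [8] and [15].

**Theorem 2.1.** *Let $f$ and $f'$ be normalized submodular functions.*

(a) *The extreme points of $B(f)$ are the greedy vectors. An order in which $w_e$ is non-increasing gives a maximizer of $w\cdot v$ over $B(f)$. In particular, $\max(v(A):v\in B(f))=f(A)$.*

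(b) *$\min f=\max(\sum_e\min(y_e,0):y\in B(f))$. If $f$ is integer-valued, the maximum is attained by an integer vector.*

(c) *If $f$ and $f'$ are integer-valued, the intersection of $B(f)$, $B(f')$ and a box with integer bounds has only integer extreme points.*

(d) *If $f$ is an integer-valued polymatroid function, the sets $I$ such that $|J|\le f(J)$ for all $J\subseteq I$ are the independent sets of a matroid.* ∎

We also need the matroid union theorem [6], [15, Chapter 42].

**Theorem 2.2.** *Let $N_1,N_2$ be matroids on $Z$ with rank functions $r_1,r_2$. The unions of an independent set of $N_1$ and an independent set of $N_2$ are the independent sets of a matroid $N_1\vee N_2$. In it the rank of $Y\subseteq Z$ is $\min(|Y\setminus X|+r_1(X)+r_2(X):X\subseteq Y)$.* ∎

Call a submodular function $g$ *centered* if $g\ge0$ and $g(\emptyset)=g(E)=0$, so that $0\in B(g)$. If $y\in B(f)$, then $g(A)=f(A)-y(A)$ is centered, $B(g)=B(f)-y$, and the slack of $y$ is $\max g$. It is therefore enough to represent the origin. Suppose that we have done so using extreme points that are all supported in a set $S$. These points have component-sum zero, so by Carathéodory's theorem at most $\max(|S|,1)$ of them are needed. Both of our proofs proceed by finding a small set $S$.

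Finally we recall the structure of the faces of $B(g)$ [8, Section 3.3]. Given $u\in B(g)$, a set $A$ is *$u$-tight* if $u(A)=g(A)$. The tight sets are closed under union and intersection. Two elements lie in the same *block* of $u$ if no tight set contains just one of them. A vector $d$ is *feasible at $u$* if $u+\varepsilon d\in B(g)$ for some $\varepsilon>0$. Sums of feasible vectors are feasible, and $\chi_a-\chi_b$ is feasible if and only if every tight set containing $a$ contains $b$. Thus $a$ and $b$ lie in the same block exactly when both $\chi_a-\chi_b$ and its negative are feasible.

Fix a maximal chain of $u$-tight sets. The blocks are the differences of its consecutive members. If $K$ is a block and $T$, $T\cup K$ are consecutive members, put

$$g_{u,K}(X)=g(T\cup X)-u(T\cup X),\qquad X\subseteq K.$$

This function is centered. It is also *connected*, by which we mean that it is positive on all nonempty proper subsets of $K$. The face of $B(g)$ on which the chain is tight is

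$$u+\prod_K B(g_{u,K}).\tag{1}$$

## 3. A bound independent of the dimension

**Theorem 3.1.** *Let $f$ be an integer-valued normalized submodular function, and let $M$ be a positive integer. Suppose that $y\in B(f)$ has slack at most $M$ and has $t$ non-integer components. Then there is a set $S\subseteq E$ with $|S|<6M+t$ such that $y$ is a convex combination of extreme points of $B(f)$ that agree with $y$ outside $S$. In particular, $y$ has a representation with fewer than $6M+t$ terms.*

After translating $y$ to the origin, we shall assign an extreme point to every weight vector $\theta$, in such a way that its positive components are controlled by one matroid of small rank and its negative components by another. A fixed point argument gives a vector $\theta^*$ near which the assigned points contain the origin in their convex hull. A component used in this combination must take both signs, and we show that such components are the edges of a small forest.

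We begin with the matroids. The first step in their construction, passing to a local maximum, is familiar from submodular maximization [7].

**Lemma 3.2.** *Let $h$ be an integer-valued normalized submodular function on the subsets of $Z$, with $0\le h\le M$. There is a matroid $N$ on $Z$ such that*

(a) *$h(X+e)\le h(X)$ whenever $e\notin X$ and $X$ spans $e$ in $N$;*

(b) *$N\vee N$ has rank at most $3M$.*

**Proof.** Start with $Z'=Z$, and delete an element from $Z'$ as long as some deletion increases $h(Z')$. There are at most $M$ deletions. At the end $h(Z'-e)\le h(Z')$ for all $e\in Z'$, so by submodularity $h$ is increasing on the subsets of $Z'$. Theorem 2.1(d) gives a matroid on $Z'$, and its rank is at most $M$. Let $N$ be obtained from it by adding the elements of $Z\setminus Z'$ as coloops. A union of two independent sets of $N$ has at most $2M+|Z\setminus Z'|$ elements, which proves (b).

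If $X$ spans $e\notin X$, there is a circuit $C$ with $e\in C\subseteq X+e$. It lies in $Z'$ and satisfies $h(C)\le|C|-1\le h(C-e)$. Hence $h(X+e)-h(X)\le h(C)-h(C-e)\le0$. ∎

Given a matroid $N$ on $Z$ and a linear order $\prec$ on $Z$, let $D(N,\prec)$ be the set of elements that are not spanned in $N\vee N$ by their predecessors. This is the basis of $N\vee N$ chosen by the greedy algorithm. The next result shows that doubling leaves enough room to serve two matroids at once. Its last step is the kind of application of matroid union made by Seymour [16].

**Lemma 3.3.** *For $i=1,2$, let $N_i$ be a matroid on $Z$ and let $\prec_i$ be a linear order on $Z$. Then $Z$ can be partitioned into sets $Z_1,Z_2$ so that, for $i=1,2$, every $e\in Z\setminus D(N_i,\prec_i)$ is spanned in $N_i$ by $\{d\in Z_i:d\prec_i e\}$.*

**Proof.** First consider one matroid $N$, with rank function $r$, and one order $\prec$. Write $D=D(N,\prec)$ as a union of disjoint independent sets $I$ and $J$. Every $Y\subseteq D$ satisfies $|Y|\le2r(Y)$. Call $Y$ *full* if equality holds, that is, if each of $I\cap Y$ and $J\cap Y$ spans $Y$. A union of full sets is full. For $e\in Z$, let $Y_e$ be the largest full set consisting of predecessors of $e$.

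We claim that $Y_e$ spans $e$ if $e\notin D$. In this case $\{d\in D:d\prec e\}+e$ is dependent in $N\vee N$. By Theorem 2.2 it has a subset $X$ with $|X|>2r(X)$, and necessarily $e\in X$. The set $Y=X-e$ then satisfies $2r(Y)\ge|Y|\ge2r(Y+e)$. So $Y$ is full and spans $e$, which proves the claim.

The distinct sets $Y_e$ form a chain $\emptyset=Y^0\subset Y^1\subset\cdots\subset Y^m$. Let $N'$ be the direct sum of the minors $(N|Y^k)/Y^{k-1}$, together with the elements of $Z\setminus Y^m$ as loops. A subset of $Y^m$ is a basis of $N'$ exactly when it meets each $Y^k$ in a basis of $N|Y^k$. In particular $I\cap Y^m$ and $J\cap Y^m$ are disjoint bases of $N'$. For any $X\subseteq Z$, one of them has at most $|Z\setminus X|/2$ elements outside $X$. The rank function $r'$ of $N'$ therefore satisfies

$$r'(Z)\le r'(X)+\tfrac12|Z\setminus X|.$$

Now perform this construction for $i=1,2$, and add the two inequalities. By Theorem 2.2, $N_1'\vee N_2'$ has rank $r_1'(Z)+r_2'(Z)$. Hence there are disjoint sets $L_1,L_2$ such that $L_i$ is a basis of $N_i'$. By the claim, any partition with $L_i\subseteq Z_i$ has the required property. ∎

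**Lemma 3.4.** *Let $v:\mathbf R^E\to\mathbf R^E$ take finitely many values, and suppose that there is a constant $C$ with $\theta\cdot v(\theta)\ge-C$ for all $\theta$. Let $V(\theta)$ be the set of values that $v$ takes in every neighbourhood of $\theta$. Then $0\in\operatorname{conv}V(\theta^*)$ for some $\theta^*$.*

**Proof.** Each $V(\theta)$ is nonempty, and $V(\theta')\subseteq V(\theta)$ for all $\theta'$ sufficiently near $\theta$. So the correspondence $\theta\mapsto\operatorname{conv}V(\theta)$ is bounded, has nonempty convex values, and has a closed graph. For $\varepsilon>0$, apply Kakutani's theorem [12] to $\theta\mapsto-\varepsilon^{-1}\operatorname{conv}V(\theta)$ on a sufficiently large ball. We obtain $\theta$ with $-\varepsilon\theta\in\operatorname{conv}V(\theta)$.

By continuity of the inner product, $\theta\cdot u\ge-C$ for all $u\in V(\theta)$. Therefore $\varepsilon\|\theta\|_2^2\le C$, and $\operatorname{conv}V(\theta)$ contains a point of norm at most $\sqrt{C\varepsilon}$. Since $\varepsilon$ is arbitrary and there are only finitely many different sets $V(\theta)$, one of their convex hulls contains $0$. ∎

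**Proof of Theorem 3.1.** Let $E=\{1,\ldots,n\}$, let $g(A)=f(A)-y(A)$, and let $Z$ be the set of $e$ for which $y_e$ is an integer. For $X\subseteq Z$ put

$$h_1(X)=g(X),\qquad h_2(X)=g(E\setminus X)=f(E\setminus X)-f(E)+y(X).$$

Both functions satisfy the hypotheses of Lemma 3.2. Let $N_1,N_2$ be the resulting matroids.

We now define an extreme point $v(\theta)$ of $B(g)$ for each $\theta\in\mathbf R^E$. For $e\in Z$ put

$$a_e(\theta)=\theta_e+2^e,\qquad b_e(\theta)=\theta_e-2^e.$$

Let $\prec_1$ order $Z$ by decreasing $a_e(\theta)$, with the smaller index first in case of a tie. Let $\prec_2$ order $Z$ by increasing $b_e(\theta)$, with the larger index first in case of a tie. Write $D_i(\theta)=D(N_i,\prec_i)$, and choose $Z_1,Z_2$ by Lemma 3.3. Define $w_e$ to be $a_e(\theta)$ on $Z_1$, $b_e(\theta)$ on $Z_2$, and $\theta_e$ outside $Z$. Order $E$ by decreasing $w_e$, with the smaller index first in case of a tie, and let $v(\theta)$ be the greedy vector of this order.

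We claim that, for $e\in Z$,

$$v_e(\theta)>0\ \text{ implies }\ e\in D_1(\theta),\qquad v_e(\theta)<0\ \text{ implies }\ e\in D_2(\theta).\tag{2}$$

Let $A$ be the set of predecessors of $e$ in the order defining $v(\theta)$, and let $X_i=\{d\in Z_i:d\prec_ie\}$. For $d\in X_1$ we have $w_d=a_d(\theta)\ge a_e(\theta)\ge w_e$, and if equality holds throughout then $d<e$. Hence $X_1\subseteq A$. Similarly $X_2\cap A=\emptyset$. Submodularity gives

$$h_2(X_2)-h_2(X_2+e)\ \le\ g(A+e)-g(A)\ \le\ h_1(X_1+e)-h_1(X_1).$$

The middle term is $v_e(\theta)$. By Lemmas 3.3 and 3.2(a), the right side is at most $0$ if $e\notin D_1(\theta)$, and the left side is at least $0$ if $e\notin D_2(\theta)$. This proves (2).

Since $0\in B(g)$, Theorem 2.1(a) gives $w\cdot v(\theta)\ge0$. Both $w-\theta$ and $v(\theta)$ are bounded independently of $\theta$, so Lemma 3.4 applies. Let $\theta^*$ be the point it provides, and express $0$ as a convex combination, with positive coefficients, of members of $V(\theta^*)$. Let $S$ be the union of the supports of these members. It remains to show that $|S\cap Z|<6M$.

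Write $a_e^*=a_e(\theta^*)$ and $b_e^*=b_e(\theta^*)$. Call a number $\alpha$ an *upper level* if $\{e\in Z:a_e^*\ge\alpha\}$ has larger rank in $N_1\vee N_1$ than $\{e\in Z:a_e^*>\alpha\}$. Call $\beta$ a *lower level* if $\{e\in Z:b_e^*\le\beta\}$ has larger rank in $N_2\vee N_2$ than $\{e\in Z:b_e^*<\beta\}$. By Lemma 3.2(b), there are at most $3M$ levels of each kind.

For $\theta$ sufficiently near $\theta^*$, the inequality $a_d^*>a_e^*$ implies $d\prec_1e$. For such $\theta$, if $e\in D_1(\theta)$, then $e$ is not spanned in $N_1\vee N_1$ by $\{d:a_d^*>a_e^*\}$, and so $a_e^*$ is an upper level. Likewise, if $e\in D_2(\theta)$ then $b_e^*$ is a lower level. Now let $e\in S\cap Z$. Since our combination sums to zero, component $e$ is positive in one of its terms and negative in another. Both terms are values of $v$ at points arbitrarily near $\theta^*$. It follows from (2) that $a_e^*$ is an upper level and $b_e^*$ is a lower level.

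Form a bipartite multigraph with the upper levels on one side and the lower levels on the other, in which each $e\in S\cap Z$ is an edge joining $a_e^*$ to $b_e^*$. If $e_1,\ldots,e_{2k}$ were the successive edges of a cycle, we would have

$$0=\sum_{j=1}^{2k}(-1)^j(a^*_{e_j}-b^*_{e_j})=\sum_{j=1}^{2k}(-1)^j\,2^{e_j+1},$$

which is impossible because the exponents are distinct. So the graph is a forest on at most $6M$ vertices, and it has fewer than $6M$ edges. ∎

## 4. A polynomial-time algorithm

In this section $f$ is given by an evaluation oracle.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm which, given an integer-valued normalized submodular function $f$ and an integer point $y\in B(f)$, finds a representation of $y$. If the slack of $y$ is at most the positive integer $M$, then the representation has at most $3M\ln M+5M$ terms. The algorithm does not need to know $M$.*

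The idea is to write the origin as the midpoint of two opposite points $x$ and $-x$, and to continue in the faces containing them. Each face separately may be almost as complicated as the original polytope. We shall see that, for a suitable $x$, the two faces together are no more complicated than it.

Let $g$ be centered and integer-valued, and let $Z\subseteq E$. The elements of $Z$ are those whose components we still hope to keep at zero. For $X\subseteq Z$ put

$$g_Z(X)=\min(g(A):A\cap Z=X).$$

This is a centered function on $Z$, and $B(g_Z)$ consists of the points of $B(g)$ supported in $Z$. We use two parameters,

$$\rho(g,Z)=\max(g(X):X\subseteq Z),\qquad \tau(g,Z)=\max g_Z=\max(u^+(E):u\in B(g_Z)).$$

Let $x\in\{0,1,-1\}^E$ be supported in $Z$, with $x,-x\in B(g)$, and put $Z'=Z\setminus\operatorname{supp}x$. We call $x$ a *split* of $(g,Z)$ if there is no nonzero real vector $\delta$ supported in $Z'$ such that $\delta$ is feasible at $x$ and $-\delta$ is feasible at $-x$.

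To find a split, start with $x=0$, and consider the polytope of vectors $x'\in B(g)\cap(-B(g))\cap[-1,1]^E$ that agree with $x$ outside $Z'$. Since $-B(g)$ is the base polytope of $A\mapsto g(E\setminus A)$, its extreme points are integer by Theorem 2.1(c). Maximize and minimize each component over this polytope. Either $x$ is its only point, and then $x$ is a split, or we find an integer point with larger support, which replaces $x$. There are at most $n$ replacements.

Given a nonzero split $x$, a *cell* is a pair $(u,K)$ in which $u\in\{x,-x\}$ and $K$ is a block of $u$.

**Lemma 4.2.** *Let $x$ be a nonzero split of $(g,Z)$.*

(a) *The bipartite multigraph whose vertices are the cells, and in which each $e\in Z'$ is an edge joining the two cells containing it, is a forest.*

(b) *Let $(u^j,K_j)$, $1\le j\le m$, be distinct cells, and let $X_j\subseteq K_j\cap Z'$ be pairwise disjoint nonempty sets with union $X$. For each $j$ let $w^j$ be a vector supported in $K_j$ with $u^j+w^j\in B(g)$. Then $\sum_jw^j(X_j)\le g(X)$.*

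(c) *If, in* (b), *every $w^j$ is also supported in $Z$, then $\sum_jw^j(X_j)\le g_Z(X)$.*

**Proof.** If $e_1,\ldots,e_{2k}$ are the successive edges of a cycle, then $\delta=\sum_l(-1)^l\chi_{e_l}$ and $-\delta$ are both feasible at $x$ and at $-x$. This contradicts the definition of a split, and proves (a).

For (b), define a digraph on $\{1,\ldots,m\}$. There is an arc $(i,j)$, where $i\ne j$, if some $z\in X_j$ has the property that every $u^i$-tight set containing $z$ contains $K_i$. We call such a $z$ a witness for the arc.

We claim that the digraph is acyclic. Suppose that $j_1,\ldots,j_k$ is a simple directed cycle, with subscripts read modulo $k$. Let $z_l\in X_{j_l}$ be a witness for the arc entering $j_l$. The $z_l$ are distinct, the vector $d^l=\chi_{z_{l+1}}-\chi_{z_l}$ is feasible at $u^{j_l}$, and $\sum_ld^l=0$. If all the $u^{j_l}$ were equal, the $z_l$ would all lie in the same tight sets, and hence in one block, whereas the cells are distinct. So both $x$ and $-x$ occur among the $u^{j_l}$. Then $\delta=\sum(d^l:u^{j_l}=x)$ is nonzero, is supported in $Z'$, and is feasible at $x$. Moreover $-\delta$, being the sum of the other $d^l$, is feasible at $-x$. This contradiction proves the claim.

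Renumber so that $i<j$ for every arc $(i,j)$. Fix $j$, and let $Y=X_1\cup\cdots\cup X_{j-1}$. There is no arc from $j$ to a smaller index, so each element of $Y$ lies in a $u^j$-tight set disjoint from $K_j$. The union $T$ of these sets is $u^j$-tight, contains $Y$, and is disjoint from $K_j$. Since $u^j$ vanishes on $X_j$ and $w^j$ vanishes on $T$,

$$g(T)+w^j(X_j)=(u^j+w^j)(T\cup X_j)\le g(T\cup X_j).$$

By submodularity, $w^j(X_j)\le g(Y\cup X_j)-g(Y)$. Summing over $j$ proves (b).

For (c), observe that a vector supported in $Z$ is feasible at $\pm x$ in $B(g)$ if and only if it is feasible there in $B(g_Z)$. Hence $x$ is a split of $(g_Z,Z)$, and the blocks of $\pm x$ in $B(g_Z)$ are the nonempty intersections of its blocks in $B(g)$ with $Z$. Now apply (b) to $g_Z$. ∎

We can now describe the recursive procedure. Its input is a connected, centered, integer-valued function $g$ on a set of at least two elements, and a subset $Z$ of that set. Its output is a set $S\subseteq Z$ and a representation of $0$ by extreme points of $B(g)$ that vanish on $Z\setminus S$.

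If $|Z|\le1$, return $S=Z$ and any representation. Otherwise find a split $x$. It is nonzero, because connectedness makes $\pm(\chi_a-\chi_b)$ feasible at $0$ for all $a,b\in Z$. Call a cell *large* if its block has at least two elements, and call $e\in Z'$ *shared* if both cells containing it are large. Choose a root in each tree of the forest of Lemma 4.2(a), and assign elements to cells as follows.

- A shared element is assigned to whichever of its two cells is farther from the root.
- An element of $Z'$ lying in exactly one large cell is assigned to that cell.

For each large cell $(u^j,K_j)$, let $g_j=g_{u^j,K_j}$ and let $Z_j$ be the set of elements assigned to it. The sets $Z_j$ are disjoint, and each contains at most one shared element. Apply the procedure to each $(g_j,Z_j)$, obtaining a set $S_j$ and a representation.

Representations of points in several polytopes give a representation of the corresponding point of their product: regard each list of coefficients as a partition of $[0,1]$ into intervals, and take the common refinement. By (1), we thus obtain representations of $x$ and of $-x$ by extreme points of $B(g)$. Average the two, and discard terms by the usual linear algebra until the extreme points are affinely independent. Return this representation, together with

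$$S=\operatorname{supp}x\ \cup\ \{\text{shared elements}\}\ \cup\ \bigcup_jS_j.$$

To check correctness, let $e\in Z\setminus S$, so that $x_e=0$. Consider either of the two cells containing $e$. If it is not large, then component $e$ vanishes on the whole of the corresponding face (1). If it is large, then $e$ was assigned to it, since $e$ is not shared. So $e\in Z_j\setminus S_j$ for that cell, and component $e$ vanishes in every extreme point returned for it.

Let $H_k=1+1/2+\cdots+1/k$, with $H_0=0$.

**Lemma 4.3.** *If $Z\ne\emptyset$, the set returned by the procedure satisfies $|S|+1\le3\tau H_\tau+2\rho$, where $\tau=\tau(g,Z)$ and $\rho=\rho(g,Z)$.*

**Proof.** We use induction on $|Z|$. If $|Z|=1$, then $\rho\ge1$ by connectedness, and the inequality holds. Suppose that $|Z|\ge2$, and put $p=x^+(E)$. Then $1\le p\le\tau$ and $|\operatorname{supp}x|=2p$. Let $j$ range over the large cells with $Z_j\ne\emptyset$, and write $\rho_j,\tau_j$ for the parameters of $(g_j,Z_j)$. We claim that

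$$\sum_j\rho_j\le\rho,\qquad\sum_j\tau_j\le\tau,\qquad\tau_j\le\tau-p.\tag{3}$$

By (1), every $w^j\in B(g_j)$, extended by zeros, satisfies $u^j+w^j\in B(g)$. For the first inequality, choose $X_j\subseteq Z_j$ and $w^j\in B(g_j)$ with $w^j(X_j)=g_j(X_j)=\rho_j$, and apply Lemma 4.2(b). For the second, omit the indices with $\tau_j=0$. Choose $w^j\in B(g_j)$ supported in $Z_j$ with positive components summing to $\tau_j$, let $X_j$ index those components, and apply Lemma 4.2(c). For this last choice of $w^j$, the point $u^j+w^j$ is supported in $Z$ and its positive components sum to $p+\tau_j$. This gives the third inequality.

Each shared element belongs to some $Z_j$, and no $Z_j$ contains two of them. By induction and (3),

$$|S|\le2p+\sum_j(|S_j|+1)\le2p+\sum_j(3\tau_jH_{\tau_j}+2\rho_j)\le2p+3\tau H_{\tau-p}+2\rho.$$

Since $\tau(H_\tau-H_{\tau-p})\ge p$, the right side is at most $3\tau H_\tau+2\rho-p$, and $p\ge1$. ∎

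**Proof of Theorem 4.1.** Let $g(A)=f(A)-y(A)$. Apply the procedure to $(g_{0,K},K)$ for each block $K$ of $0$ with $|K|\ge2$, and combine the results using (1). For such a call both parameters equal $M_K=\max g_{0,K}$. By (1), some $u\in B(g)$ has $u^+(E)=\sum_KM_K$, and hence $\sum_KM_K\le M$. By Lemma 4.3, the extreme points obtained are supported in a common set of size at most

$$3MH_M+2M\le3M\ln M+5M.$$

A final reduction to affinely independent points gives the stated number of terms.

It remains to bound the work. Charge each call with $Z\ne\emptyset$ to an element of the support of its split or, if $|Z|=1$, to the element of $Z$. No element is charged twice, so there are at most $n$ such calls. Each of them makes at most $2n$ further calls. Every function that occurs is a minor of $f$ plus a known modular function, so it can be evaluated with one oracle call.

Within a call we need to compute tight sets, to optimize over an intersection of two base polytopes and a box, and to find some representation of a point in a base polytope. Each of these can be done in polynomial time [10]. Finally, the coefficients returned by a call have polynomial length, because they are the unique coefficients of $0$ with respect to affinely independent integer vectors of polynomial length. ∎

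## 5. Remarks

**5.1. Lower bounds.** Let $f(A)=m$ for every nonempty $A$. Then $B(f)$ is the simplex with extreme points $m\chi_e$, and a point with all components positive needs all $n$ of them. With $m=n=M+1$, the all-ones vector has slack $M$ and needs $M+1$ terms.

For $t\ge2$, take $m=M$ and let $y$ have $M-1$ components equal to $1$ and $t$ components equal to $1/t$. Its slack is less than $M$, and it needs $M+t-1$ terms. So the bound of Theorem 3.1 has the correct order in both $M$ and $t$. In particular, no bound in terms of the slack alone holds for fractional points. Elements with no effect on $f$ can be added to these examples to make $n$ as large as we please.

**5.2. Polymatroids.** A point of $P(f)$ with small slack can be far from most extreme points, since the slack takes no account of the constraints $y\ge0$. Nevertheless a linear bound holds.

**Corollary 5.1.** *Let $f$ be an integer-valued polymatroid function, and let $y$ be an integer point of $P(f)$ whose slack is at most the positive integer $M$. Then $y$ is a convex combination of fewer than $26M$ extreme points of $P(f)$. A combination with $O(M\log 2M)$ terms can be found in polynomial time.*

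**Proof.** Deleting the elements with $y_e=0$ amounts to passing to a face, so we may assume that every $y_e\ge1$. Starting from $x=0$, change components of $x$ from $0$ to $\pm1$, one at a time, for as long as this can be done with both $y+x$ and $y-x$ in $P(f)$. The slack bound shows that $x$ has at most $M$ components of each sign. So $W=\operatorname{supp}x$ has at most $2M$ elements.

Let $u$ be one of $y\pm x$, let $u'$ be the other, and let $T$ be the largest set with $u(T)=f(T)$. We claim that $E\setminus W\subseteq T$. If $e\notin W\cup T$, then $u+\chi_e\in P(f)$ by integrality, and $u'-\chi_e\in P(f)$ because $u'_e=y_e\ge1$. This contradicts the choice of $x$.

The face of $P(f)$ on which $T$ is tight is $B(f|T)\times P(f/T)$, where $f|T$ is the restriction and $(f/T)(A)=f(T\cup A)-f(T)$. The restriction of $u$ to $T$ has slack at most $2M$ in the first factor. The second factor involves only elements of $W$. By Theorem 3.1, $u$ is a convex combination of extreme points that agree with $y$ outside $W$ and at most $12M-1$ further elements.

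Averaging over the two choices of $u$, we represent $y$ by extreme points that agree with it outside a set of at most $26M-2$ elements. Carathéodory's theorem gives the first statement. The second follows by using the algorithm of Section 4 in place of Theorem 3.1. ∎

**5.3. Certifying a minimum.** We return to the problem that motivated our question.

**Corollary 5.2.** *Let $g$ be an integer-valued normalized submodular function with $\max g-\min g\le M$, where $M$ is a positive integer. Then some convex combination $y$ of fewer than $6M$ greedy vectors satisfies $\sum_e\min(y_e,0)=\min g$. For every $M$ there is such a function for which $M+1$ greedy vectors are necessary.*

**Proof.** Let $y$ be an integer maximizer in Theorem 2.1(b). Then $y(A)\ge\min g$ for all $A$, so $y$ has slack at most $M$, and Theorem 3.1 applies. For the second statement take $n=M+1$ and $g(A)=M+1-|A|$ for $A\ne\emptyset$. The only maximizer is $y=0$, and this is a translate of the first example of 5.1. ∎

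The same calculation applies to the formulation used in [4]. There $f(A)=g(A)-g(\emptyset)+x(A)$ for a suitable vector $x\ge0$, and one maximizes $y(E)$ subject to $y\le x$ and $y\in P(f)$. A maximizer satisfies $(x-y)(E)=g(\emptyset)-\min g$, so $f(A)-y(A)\le g(A)-\min g$. Hence Corollary 5.1 applies to every integer maximizer, with $M$ any positive integer bound on $\max g-\min g$.

Chakrabarty, Lee, Sidford and Wong [3] showed that an algorithm which sees the function only through subgradients of its Lovász extension, that is, through greedy vectors, must ask for $\Omega(n)$ of them, even when all values lie in $\{-1,0,1\}$. By Corollary 5.2, eleven well-chosen greedy vectors certify the minimum of any such function. The difficulty in their examples thus lies in finding a certificate, and not in its size.

**5.4. The coefficients.** Suppose that $t=0$ in Theorem 3.1, and take the extreme points $v^i$ to be affinely independent. The coefficients solve a nonsingular integer system of order less than $6M$. Each column consists of a $1$ and some components of $v^i-y$, so it has $\ell_1$ norm at most $2M+1$. By Cramer's rule and Hadamard's inequality, the coefficients have a common denominator at most $(2M+1)^{6M}$. So $y$ is the unweighted average of a list of extreme points, repetitions allowed, whose length is bounded in terms of $M$ alone.

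**5.5. Two questions.** For integer points of base polytopes, the number of terms needed in the worst case lies between $M+1$ and $6M-1$. We have not determined its exact value, and we know of no example requiring more than $M+1$. We also do not know whether a representation with $O(M)$ terms can be found in polynomial time. The logarithm in Theorem 4.1 arises when the inequalities (3) are nearly tight and the parameter $\tau$ is repeatedly halved. To remove it by this method one would need to choose the splits more carefully than by maximality alone.
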